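# The modified Kaplan–Meier estimator for mixtures with varying concentrations on the half-line: consistency and explosion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error, over the whole half-line, of the modified Kaplan–Meier estimator for a component of a mixture with varying concentrations. We assume that the distributions have densities, the observations from the estimated component have unbounded support, and the weights are bounded and do not cluster. We give a tail condition that is sufficient for uniform consistency in probability. It is also necessary if deaths and censorings overlap in the tail. Under regular variation we find the limit law of the logarithm of the error when consistency fails.

## 1. Introduction

The Kaplan–Meier estimator built from a homogeneous sample is uniformly consistent up to the largest observation, with no condition on the tails [3, 4]. Maĭboroda and Khizanov [1] extended the estimator to mixtures with varying concentrations, in which each component has its own lifetime and censoring distributions. They proved uniform consistency on any fixed interval where the probability of remaining at risk is bounded away from zero. Asymptotic normality was proved in [2]. Other estimators for censored mixtures are studied in [5, 6].

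We ask whether the fixed interval can be replaced by the half-line. We know of no earlier result on this question. The answer is yes without mixing, by [3]. It is also yes without censoring, since the product then telescopes to a weighted empirical distribution function.

When both are present, the error can tend to infinity, and there is a sharp threshold. Take, for example, linearly varying concentrations, exponential censoring, and two gamma components with a common scale. The estimator for the component with the smaller shape parameter is uniformly consistent if and only if the shapes differ by less than 2. In the model simulated in [1], the error over the half-line for the second component is $\exp(n^{1/4+o_P(1)})$.

The cause is that some weights are negative. Once the estimated component has nearly died out, the weighted number of subjects at risk behaves like a random walk and repeatedly passes near zero. The logarithm of the product then fluctuates with a variance proportional to the local time of this walk.

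Mixed normal limits of this type go back to Dobrushin [7], and our Fourier approach follows the theory of additive functionals in [8, 9]. We prove the required bounds directly, because the walk comes from a nonrandom array of weights and the functional has logarithmic singularities. A different failure of uniform consistency, caused by staggered entry, was found by Chen and Ying [10].

The results are stated in Section 2. Section 3 contains auxiliary bounds, Sections 4 and 5 contain the proofs, and Section 6 gives examples.

## 2. Setting of the problem

There are $n$ independent subjects and $M\ge2$ components. The component $\kappa_j$ of subject $j$ is not observed. The concentrations $w_j^m=\mathsf P(\kappa_j=m)$ are known and nonrandom, and may depend on $n$. Given $\kappa_j=m$, the lifetime $\xi_j$ and the censor $c_j$ are independent, with fixed absolutely continuous distribution functions $F_m$ and $G_m$ on $(0,\infty)$. We observe $X_j=\min(\xi_j,c_j)$ and $\delta_j=\mathbf 1\{\xi_j\le c_j\}$.

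Write $\bar F=1-F$ and put
$$h_m^1=F_m'\bar G_m,\quad h_m^0=G_m'\bar F_m,\quad h_m=h_m^0+h_m^1,\quad p_m=h_m^1/h_m,\quad Y_m=\bar F_m\bar G_m,$$
with $0/0=0$. The symbols $h^0,h^1,h,Y$ denote the corresponding sums over $m$. Thus $Y(t)=\int_t^\infty h$.

Fix a component $k$ such that $Y_k(t)>0$ for all $t$. Throughout, the nonrandom weights $a_j=a_{j;n}$ satisfy the following conditions for large $n$, with positive constants $A,c_0,C_0$.

**(A)** $|a_j|\le A$, and for every $m$ we have $\frac1n\sum_j a_jw_j^m=\mathbf 1\{m=k\}$ and $\frac1n\sum_jw_j^m\ge c_0$.

**(B)** $\#\{j:a_j\in I\}\le C_0n|I|$ for every interval $I$ of length $|I|\ge n^{-3/4}$.

The minimax weights of [1] satisfy (A) if $\det(n^{-1}\sum_jw_j^mw_j^l)_{m,l}$ is bounded away from zero. They also satisfy (B) for the design $w_j^1=j/n$, $w_j^2=1-j/n$ used there.

The estimator of [1] is $\hat F_{k,n}=1-\Pi$, where
$$\Pi(t)=\prod_{j:X_j\le t}\Big(1-\frac{a_j\delta_j}{S(X_j-)}\Big),\qquad S(t)=\sum_{j=1}^na_j\mathbf 1\{X_j>t\}.$$
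A factor with zero denominator may be given any value. By [1, Theorem 2.1],
$$\sup_{t\le T}|\hat F_{k,n}(t)-F_k(t)|\to0\quad\text{in probability for each fixed }T<\infty.\tag{1}$$
We study
$$\Delta_n=\sup_{t\ge0}|\hat F_{k,n}(t)-F_k(t)|.$$

Put
$$\Lambda(t)=-\ln\bar F_k(t),\qquad R(t)=\frac{Y(t)}{Y_k(t)},\qquad \varepsilon(t)=\min_{d=0,1}\operatorname*{ess\,sup}_{s>t}\frac{h^d(s)}{h(s)},$$
$$D(t)=\sum_m\int_t^\infty p_m(1-p_m)h_m\,ds.$$
Here $R$ measures how far component $k$ is outnumbered among the subjects at risk, and $\varepsilon$ is the tail share of the rarer outcome, death or censoring. Since $p_m(1-p_m)h_m\le\min(h_m^0,h_m^1)$, we always have $D\le\varepsilon Y$.

**Theorem 2.1.** *Let* (A) *and* (B) *hold.*

(a) *If*
$$\varepsilon(t)R(t)=o\big(\Lambda(t)^2\big),\qquad t\to\infty,\tag{2}$$
*then $\Delta_n\to0$ in probability.*

(b) *Suppose that, for some $c_1\in(0,1]$ and all large $t$,*
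$$D(t)\ge c_1\varepsilon(t)Y(t).\tag{3}$$
*If* (2) *fails, then $\Delta_n$ is not bounded in probability.*

**Corollary 2.1.** *Let* (A) *and* (B) *hold, and let all $p_m(t)$ lie in a compact subset of $(0,1)$ for large $t$. Then $\Delta_n\to0$ in probability if and only if $R(t)=o(\Lambda(t)^2)$.*

Indeed, in this case (3) holds and $\varepsilon$ is bounded away from zero.

To describe the error when (2) fails, we use the following assumptions.

* **(R1)** For some $l\ne k$, $h_l(t)/h(t)\to1$ and $p_l(t)\to p\in(0,1)$ as $t\to\infty$.
* **(R2)** $\frac1n\sum_jw_j^la_j^2\to\sigma^2$ and $\frac1n\sum_jw_j^l|a_j|\to\alpha$.
* **(R3)** $R$ is eventually nondecreasing. For some $\gamma\in[1,\infty]$, we have $Y_k(s)/Y_k(t)\to u^\gamma$ whenever $s,t\to\infty$ and $Y(s)/Y(t)\to u\in(0,\infty)\setminus\{1\}$. Here $u^\infty$ is $0$ for $u<1$ and $\infty$ for $u>1$.
* **(R4)** $\Lambda(t)/\sqrt{R(t)}\to\lambda\in[0,\infty)$.

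Let $t_n$ solve $nY_k(t_n)^2=Y(t_n)$, and put $r_n=R(t_n)$. Let $W$ be a Wiener process. Let $L$ be the local time at zero, that is, the occupation density with respect to $du$, of $\sigma W(u)+u^\gamma$, $0\le u<\infty$. If $\gamma=\infty$, use $\sigma W(u)$, $0\le u\le1$, instead. Finally, put
$$\Xi=\pi\sqrt{\alpha p(1-p)L}\;|\mathcal N|,$$
where $\mathcal N$ is standard normal and independent of $W$.

**Theorem 2.2.** *Under* (A), (B) *and* (R1)–(R4),
$$\frac{\ln(1+\Delta_n)}{\sqrt{r_n}}\Rightarrow\max(\Xi-\lambda,0),$$
*and $\mathsf P(\Delta_n>x)\to\mathsf P(\Xi>\lambda)$ for every $x>0$. In particular, $\Delta_n\to\infty$ in probability if $\lambda=0$. If $\gamma=1$, then*
$$\mathsf P(\Xi>\lambda)=\exp\Big(-\frac\lambda\pi\sqrt{\frac2{\alpha p(1-p)}}\Big).\tag{4}$$

## 3. Auxiliary results

Inequalities are asserted for large $n$. The positive constants $c,C$ may change from line to line. All statements also apply along subsequences.

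Put $y(t)=\mathsf ES(t)=nY_k(t)$. Symmetrization, followed by Doob's inequality given the $X_j$, yields
$$\mathsf E\sup_{s\ge t}|S(s)-y(s)|^2\le16A^2nY(t).\tag{5}$$

We often run time backwards. For $T\le\infty$ with $Y(T)\le1/2$, let $\mathsf E_T$ denote expectation given which subjects have $X_j>T$ and given their triples $(\kappa_j,X_j,\delta_j)$. Under this conditioning the subjects remain independent. The triple of subject $j$ has density $w_j^m(T)h_m^d(t)$ at $(m,t,d)$, $t\le T$, where
$$w_j^m(T)=\frac{w_j^m\mathbf 1\{X_j\le T\}}{\mathsf P(X_j\le T)}\le2.$$
As $T$ decreases, $\beta_m(T)=\sum_ja_jw_j^m(T)$ is a martingale, and
$$\mathsf E\beta_m(T)=n\mathbf 1\{m=k\},\qquad \operatorname{Var}\beta_m(T)\le2A^2nY(T).\tag{6}$$

The first lemma covers the period in which $S$ stays close to its mean.

**Lemma 3.1.** *Fix $K\ge4A$. Let $t_0\to\infty$ and $r\ge1$ depend on $n$, with $R\le r$ on $[0,t_0]$ and $y(t_0)=Kr$. Let $E_n$ be the event that $S(t_0)\ge Kr/2$ and $1/4\le\Pi/\bar F_k\le4$ on $[0,t_0]$. Then*
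$$\liminf\mathsf P(E_n)\ge1-C_*K^{-1/2},$$
*where $C_*$ depends only on $A$ and $M$. Moreover, $\mathbf 1_{E_n}\sup_{t\le t_0}|\hat F_{k,n}(t)-F_k(t)|\to0$ in probability.*

*Proof.* In this proof $C$ does not depend on $K$. On the part of $[0,t_0]$ where $2^iKr\le y\le2^{i+1}Kr$, we have $nY\le2^{i+1}Kr^2$. Apply (5) to each such part and sum over $i\ge0$. This shows that $S\ge y/2$ on $[0,t_0]$ with probability at least $1-C/K$. The substitution $u=nY(t)$ gives
$$\int_0^{t_0}\frac{nh}{y^2}\,dt\le\int_0^\infty\frac{du}{\max(u/r,Kr)^2}=\frac2K.\tag{7}$$

Fix $T_0$ with $Y(T_0)\le1/2$ and put $H=\mathbf 1\{S\ge y/2\}/S$. Then $|a_jH|\le1/2$ on $[0,t_0]$. Note that $\Lambda'=nh_k^1/y$. If $S\ge y/2$ on $[0,t_0]$, then for $T_0\le t\le t_0$ the difference
$$\ln\frac{\Pi(T_0)}{\Pi(t)}-\big(\Lambda(t)-\Lambda(T_0)\big)$$
equals $I_1+I_2+I_3+I_4$, where the sums over $j$ and the integrals are taken over $(T_0,t]$:
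$$I_1=\sum_j\delta_j\big[\ln(1+a_jH(X_j))-a_jH(X_j)\big],\qquad I_2=\sum_j\delta_ja_jH(X_j)-\sum_m\int H\beta_mh_m^1,$$
$$I_3=\sum_m\int H(\beta_m-\mathsf E\beta_m)h_m^1,\qquad I_4=\int\Big(\frac1S-\frac1y\Big)\mathbf 1\{S\ge y/2\}\,nh_k^1 .$$

By (7), $\mathsf E\sup_t|I_1|\le C/K$. In reversed time $H$ is predictable, so $I_2$ is an increment of a martingale. Doob's inequality and (7) give $\mathsf E\sup_tI_2^2\le C/K$. By (6), (7) and the Cauchy–Schwarz inequality,
$$\mathsf E\sup_t|I_3|\le C\int_{T_0}^{t_0}\frac{\sqrt{nY}\,h}{y}\le CK^{-1/2}.$$
Since $\mathsf E|S-y|\le A\sqrt{ry}$ and $nh_k^1\le-y'$,
$$\mathsf E\sup_t|I_4|\le C\sqrt r\int_{Kr}^\infty z^{-3/2}dz\le CK^{-1/2}.$$

Thus the difference is at most 1 in absolute value on $[T_0,t_0]$, with probability at least $1-CK^{-1/2}$. Together with (1), this proves the first assertion. On $E_n$ the error on $[T,t_0]$ is at most $3\bar F_k(T)$ for every $T$, so (1) also gives the second. ∎

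We turn to the period after $t_0$.

**Definition 3.1.** A pair $(t_0,r)$ depending on $n$ is a *$K$-window* if
$$t_0\to\infty,\quad r\to\infty,\quad r^2\le n,\quad nY_k(t_0)\le Kr,\quad nY(t_0)\le Kr^2.$$

For the rest of this section a $K$-window is fixed, and constants may depend on $K$. Put
$$\Theta=r^{4/3}\le n^{2/3},\qquad\omega(\theta)=\min(|\theta|,1),\qquad g(u)=(1+u)^{-1/2}.$$
Let $\Omega_T$ be the event that $|\beta_m(T)-\mathsf E\beta_m(T)|\le\sqrt n$ and $\sum_jw_j^m(T)\ge c_0n/2$ for all $m$. The event $\Omega_\infty$ is certain. Doob's inequality with (6), and Markov's inequality for $\#\{j:X_j>t_0\}$, give
$$\mathsf P\Big(\bigcap_{T\ge t_0}\Omega_T\Big)\ge1-CY(t_0)\to1.\tag{8}$$

**Lemma 3.2.** *For $t_0\le s\le t\le T$, put $u=n(Y(t)-Y(T))$, $v=n(Y(s)-Y(t))$ and*
$$\varphi_j=\mathsf E_T\exp\big(ia_j[\zeta\mathbf 1\{t<X_j\le T\}+\eta\mathbf 1\{s<X_j\le t\}]\big).$$
*Then*
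$$|\varphi_j-1|\le C\,\frac{u\,\omega(\zeta)+v\,\omega(\eta)}n\le\frac12.\tag{9}$$
*On $\Omega_T$, for $|\zeta|,|\eta|\le4\Theta$,*
$$\Big|\prod_j\varphi_j\Big|\le\exp\big(-cu\,\omega(\zeta)^2-cv\,\omega(\eta)^2\big).\tag{10}$$
*Also, $\sum_jw_j^m|a_j|\ge cn$ and $\sum_jw_j^ma_j^2\ge cn$ for every $m$.*

*Proof.* The two events in $\varphi_j$ have conditional probabilities $P_j\le2u/n$ and $P_j'\le2v/n$. Since $(u+v)/n\le Y(t_0)\to0$, this gives (9). It also gives
$$|\varphi_j|^2\le1-P_j(1-\cos\zeta a_j)-P_j'(1-\cos\eta a_j).\tag{11}$$

Fix a small $x>0$ and let $0<|\theta|\le4\Theta$. The set of $a\in[-A,A]$ with $\operatorname{dist}(\theta a,2\pi\mathbb Z)<x\omega(\theta)$ is covered by $C(1+|\theta|)$ intervals of length $2x/\max(1,|\theta|)\ge n^{-3/4}$. By (B), it contains at most $Cxn$ weights. For small enough $x$ it follows that, on $\Omega_T$,
$$\sum_jw_j^m(T)(1-\cos\theta a_j)\ge cn\,\omega(\theta)^2 .$$
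With (11) this proves (10). Taking $T=\infty$ and $\theta=1$ proves the last assertion. ∎

By (9), omitting one or two factors changes the bound (10) by a factor of at most 4.

We replace $\ln|(x+a)/x|$ by a smooth function. Put
$$\phi(\theta,a)=\frac{1-e^{i\theta a}}{2|\theta|}\mathbf 1\{|\theta|\le\Theta\},\qquad \ell(x,a)=\int e^{i\theta x}\phi(\theta,a)\,d\theta,\qquad\ell_j=\ell(S(X_j),a_j).$$
Then $\ell(x,a)=\int_0^\Theta[\cos\theta x-\cos\theta(x+a)]\,\theta^{-1}d\theta$. The same integral over $(0,\infty)$ equals $\ln|(x+a)/x|$. Integrating its tail by parts, we get
$$\Big|\ell(x,a)-\ln\Big|\frac{x+a}x\Big|\Big|\le\frac2{\Theta|x|}+\frac2{\Theta|x+a|}.\tag{12}$$
Let $X^*=\max_jX_j$, and let $S^{(j)}$ denote $S$ without its $j$th term.

**Lemma 3.3.** *With probability tending to one, $\Theta^{-1}\le|S(t)|\le r^2$ for all $t\in[t_0,X^*)$. For these $t$ and every $p\in[0,1]$,*
$$\ln|\Pi(t)|=\ln|\Pi(t_0)|+p\ln\Big|\frac{S(t)}{S(t_0)}\Big|-\sum_{t_0<X_j\le t}(\delta_j-p)\ell_j+o_P(1).\tag{13}$$
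*The remainder is bounded, uniformly in $t$ and $p$, by an $o_P(1)$ function of $X_1,\dots,X_n$.*

*Proof.* The upper bound on $|S|$ follows from (5). The values of $S$ on $[t_0,X^*)$ are the numbers $S(X_j-)$ with $X_j>t_0$. Let $I$ be an interval of length $1/\Theta$. The expected number of these values in $I$ is at most
$$\int_{t_0}^\infty\sum_j\mathsf P(S^{(j)}(t)+a_j\in I)\,h(t)\,dt\le2\int_{t_0}^\infty\sum_j\mathsf P(S(t)+a_j\in I)\,h(t)\,dt .$$

By (B), the last sum is at most $C_0n|I|$. Esseen's inequality states that $\mathsf P(\xi\in I)\le C|I|\int_{|\theta|\le1/|I|}|\mathsf Ee^{i\theta\xi}|\,d\theta$ for any random variable $\xi$ [11]. With (10), it bounds the same sum by $Cn|I|(g(u)+\Theta e^{-cu})$, where $u=nY(t)$. So the expected number is at most
$$C|I|\int_0^{Kr^2}\min\big(1,g(u)+\Theta e^{-cu}\big)\,du\le Cr|I|.$$

Since $r/\Theta\to0$, the lower bound on $|S|$ follows. Summing over adjacent intervals, we also see that the sum of $1/|S(X_j-)|$ over the values with modulus in $[\Theta^{-1},r^2]$ has expectation at most $Cr\ln r=o(\Theta)$. Hence, by (12),
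$$\sum_{t_0<X_j<X^*}\Big|\ell_j-\ln\Big|\frac{S(X_j-)}{S(X_j)}\Big|\Big|=o_P(1).$$
The $j$th factor of $\Pi$ is $(S(X_j)/S(X_j-))^{\delta_j}$. Write $\delta_j=p+(\delta_j-p)$. The terms with coefficient $p$ telescope, and (13) follows. ∎

**Definition 3.2.** Variables $b_j=b(\kappa_j,X_j,\delta_j)$ with $|b|\le1$ are *marks of size* $\rho\in[0,1]$ if
$$\sum_{m,d}|b(m,t,d)|\,h_m^d(t)\le\rho\,h(t)\quad\text{for almost all }t>t_0 .$$
Both $b$ and $\rho$ may depend on $n$.

The next lemma is the main bound.

**Lemma 3.4.** *For marks of size $\rho$, the process $Z(t)=\sum_{X_j>t}b_j\ell_j$ satisfies*
$$\sup_{t\ge t_0}|Z(t)|=O_P(\sqrt{\rho r}).$$

*Proof.* We may assume $\rho>0$. Put $Q=\sqrt{\rho r}$. We first show that
$$\mathsf E_T\big(Z(t_0)-Z(T)\big)^2\le CQ^2\quad\text{on }\Omega_T,\qquad t_0\le T\le\infty.\tag{14}$$

Use $u,v,\varphi_j$ from Lemma 3.2, with $\zeta=\theta+\eta$. Integrals over $u$ and $v$ are restricted to $u+v\le n(Y(t_0)-Y(T))\le Kr^2$. Put
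$$B_m(t)=\sum_db(m,t,d)h_m^d(t),\qquad e_j(t)=\sum_mw_j^m(T)B_m(t).$$
Then $|e_j|\le2\rho h$. On $\Omega_T$,
$$\Big|\sum_ja_je_j\Big|=\Big|\sum_m\beta_m(T)B_m\Big|\le nh\mu,\qquad\text{where }\mu=\frac{|B_k|}h+\frac\rho{\sqrt n}.\tag{15}$$
Regard $\mu$ as a function of $u$. We have $\mu\le2\rho$ and $\int\mu\,du\le nY_k(t_0)+Kr^2/\sqrt n\le2Kr$. Splitting the integral at $u=r/\rho$ gives
$$\int g(u)\mu(u+z)\,du\le CQ\qquad\text{for all }z\ge0.\tag{16}$$

Let $\chi(\theta)=\mathbf 1\{|\theta|\le\Theta\}/(1+|\theta|)$. Uniformly in $|a|\le A$,
$$\phi(\theta,a)=\chi(\theta)\big[-\tfrac i2a\operatorname{sgn}\theta+O(\omega(\theta))\big].\tag{17}$$
We also have
$$J(u,v):=\iint\chi(\theta)\chi(\eta)e^{-cu\omega(\zeta)^2-cv\omega(\eta)^2}d\theta\,d\eta\le Cg(v)\big(g(u)+e^{-cu}\ln^2r\big).\tag{18}$$
To see this, use $\chi(\theta)\le2/(1+|\eta|)$ where $|\zeta|\le1$, and $\int\chi\le C\ln r$ where $|\zeta|>1$.

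Expand the square in (14). By (10), the diagonal terms contribute at most $C\rho\int J(u,0)\,du\le CQ^2$. The other terms, with $X_{j'}=s<t=X_j$, contribute exactly
$$2\iint_{t_0<s<t\le T}\ \iint e^{i\zeta S(T)}\Big(\prod_j\varphi_j\Big)\sum_{j\ne j'}U_jU'_{j'}\;d\theta\,d\eta\;ds\,dt,\tag{19}$$
where
$$U_j=e_j(t)\phi(\theta,a_j)e^{i\eta a_j}/\varphi_j,\qquad U_j'=e_j(s)\phi(\eta,a_j)/\varphi_j .$$
From (9), (15), (17) and $\omega(\theta)\le\omega(\zeta)+\omega(\eta)$ we obtain
$$\Big|\sum_jU_j\Big|\le Cnh(t)\chi(\theta)\big[\mu(u)+\rho\,\omega(\zeta)+\rho\,\omega(\eta)\big],$$
$$\Big|\sum_jU_j'\Big|\le Cnh(s)\chi(\eta)\big[\mu(u+v)+\rho\,\omega(\eta)+\rho u\,\omega(\zeta)/n\big].$$
Since $\mu\ge\rho/\sqrt n$, we also have
$$\Big|\sum_jU_jU_j'\Big|\le Cn^2h(t)h(s)\chi(\theta)\chi(\eta)\mu(u)\mu(u+v).$$

At the cost of decreasing $c$ in (10), the factors $\omega(\zeta)$ and $\omega(\eta)$ in the brackets can be replaced by $Cg(u)$ and $Cg(v)$. Moreover, $\rho ug(u)/n\le\rho/\sqrt n\le\mu(u+v)$. Hence the modulus of (19) is at most
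$$C\iint\big(g(u)+e^{-cu}\ln^2r\big)\big[\mu(u)+\rho g(u)+\rho g(v)\big]\;g(v)\big[\mu(u+v)+\rho g(v)\big]\,dv\,du .$$

Note that $\rho\ln^2r\le CQ$. So (16) gives $\int g(v)[\mu(u+v)+\rho g(v)]\,dv\le CQ$. We split the product of the first two factors into three parts.

* The part $g(u)[\mu(u)+\rho g(u)]$ contributes at most $CQ^2$.
* The part $\rho g(u)g(v)$ contributes at most $C\rho\int g(v)^2[Q+\rho rg(v)]\,dv\le CQ^2$, on integrating first over $u$.
* The part containing $e^{-cu}\ln^2r$ contributes at most $C\rho Q\ln^2r\le CQ^2$.

This proves (14).

We finish with Ottaviani's argument. Take a finite set of times in $[t_0,\infty)$ and scan it downwards. Stop at the first $T$ for which $\Omega_T$ holds and $|Z(T)|>xQ$. For large $x$, (14) shows that $|Z(t_0)|>xQ/2$ then has conditional probability at least $1/2$. By (14) with $T=\infty$, the probability of stopping is therefore at most $C/x^2$. Refining the set and using (8), we get $\mathsf P(\sup|Z|>xQ)\le C/x^2+o(1)$. ∎

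Let $\Phi_N(x)=\frac1{2\pi}\int(1-|z|/N)_+e^{izx}dz$, $N\ge1$, be the Fejér kernel. It is a probability density, and $\Phi_N(x)=N\Phi_1(Nx)$.

**Lemma 3.5.** *Let $b_j\ge0$ be marks of size $\rho$, with $\rho r\to\infty$. Put*
$$V=\sum_{X_j>t_0}b_j\ell_j^2,\qquad V^N=\frac{\pi^2}r\sum_{X_j>t_0}b_j|a_j|\,\Phi_N\Big(\frac{S(X_j)}r\Big).$$
*Then*
$$\mathsf E\sum_{X_j>t_0}b_j\ell_j^4\le C\rho r,\qquad\mathsf EV^2\le C(\rho r)^2,\qquad\lim_{N\to\infty}\limsup_{n\to\infty}\frac{\mathsf E(V-V^N)^2}{(\rho r)^2}=0 .$$

*Proof.* Let $f(x,a)=\int e^{i\theta x}\psi(\theta,a)\,d\theta$ be real, and put $\Psi=\sup_{|a|\le A}|\psi(\cdot,a)|$. Suppose that $\Psi$ vanishes outside $[-2\Theta,2\Theta]$, that $\|\Psi\|_\infty+\|\Psi\|_2\le C$, and that $\|\Psi\|_1\le C\ln^2r$. Write $f_j=f(S(X_j),a_j)$, and let sums run over $X_j>t_0$.

By (10) with $T=\infty$,
$$\mathsf E\sum b_jf_j^2\le C\rho\iint(\Psi*\Psi)(\zeta)e^{-cu\omega(\zeta)^2}d\zeta\,du\le C\rho\big(r\|\Psi\|_2^2+\|\Psi\|_1^2\big)\le C\rho r .$$
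Write the off-diagonal part of $\mathsf E(\sum b_jf_j)^2$ as in (19), and bound each summand by its modulus. Integration over $\theta$ and $u$ gives a factor $C(r\|\Psi\|_\infty+\|\Psi\|_1)\le Cr$. So this part is at most $C\rho^2r\int\Psi(\eta)\min(r^2,\omega(\eta)^{-2})\,d\eta$. Consequently,
$$\frac{\mathsf E(\sum b_jf_j)^2}{(\rho r)^2}\le C\int\Psi(z/r)\min(1,z^{-2})\,dz+o(1).\tag{20}$$

For $f=\ell^2$ we have $\psi=\phi*\phi$ and $\Psi\le C\chi*\chi$. Young's inequality gives the required norm bounds, because $\|\chi\|_2$ and $\|\chi\|_{4/3}$ are bounded. This proves the first two assertions.

The difference $V-V^N$ corresponds to
$$\psi(\theta,a)=(\phi*\phi)(\theta,a)-\tfrac\pi2|a|\,(1-r|\theta|/N)_+ ,$$
which satisfies the same norm bounds once $r\ge N$. For fixed $z$, dominated convergence gives, uniformly in $|a|\le A$,
$$(\phi*\phi)(z/r,a)\to\int\frac{1-\cos\eta a}{2\eta^2}\,d\eta=\frac{\pi|a|}2 .$$
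Thus $\limsup_n\Psi(z/r)\le C\min(1,|z|/N)$, and (20) gives the last assertion. ∎

## 4. Proof of Theorem 2.1

**Part (a).** Put $R^*(t)=\max(\Lambda(t),\max_{s\le t}R(s))$. This function is continuous and nondecreasing, tends to infinity, and is at most $M/Y_k(t)$. Since $\varepsilon$ is nonincreasing and $\Lambda\uparrow\infty$, condition (2) implies $\varepsilon R^*=o(\Lambda^2)$.

Fix $K\ge\max(4A,M)$. Choose $t_0$ with $nY_k(t_0)=KR^*(t_0)$ and put $r=R^*(t_0)$. Then $r^2\le Mn/K\le n$. So $(t_0,r)$ is a $K$-window, and Lemma 3.1 applies.

Let $d$ attain the minimum in the definition of $\varepsilon(t_0)$, and take $p=1-d$ in (13). Since $|\delta_j-p|=\mathbf 1\{\delta_j=d\}$, the marks $\delta_j-p$ have size $\varepsilon(t_0)$. By (5), $\sup_{t\ge t_0}|S(t)|=O_P(r)$. The factor of $\Pi$ at $X^*$ is 0 or 1. Hence Lemmas 3.3 and 3.4 show that, on $E_n$,
$$\sup_{t\ge t_0}\ln|\Pi(t)|\le-\Lambda(t_0)+O_P\big(1+\sqrt{\varepsilon(t_0)r}\big).$$
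The right-hand side tends to $-\infty$ in probability. Since $\bar F_k(t_0)\to0$, Lemma 3.1 gives $\limsup\mathsf P(\Delta_n>x)\le C_*K^{-1/2}$ for all $x>0$. Let $K\to\infty$.

**Part (b).** *Step 1: choice of sample sizes.* Since (2) fails, there are $c_2>0$ and a sequence $s\to\infty$ with $\varepsilon(s)R(s)\ge c_2\Lambda(s)^2$. Replace each $s$ by a maximizer of $R$ on $[0,s]$. The inequality is preserved. The new points still tend to infinity, because $R(s)\to\infty$.

Put
$$r=R(s),\qquad n=\lfloor r/Y_k(s)\rfloor,\qquad Q=\sqrt{\varepsilon(s)r},$$
and pass to a subsequence along which $n$ increases. Then $nY_k(s)\sim r$, $nY(s)\sim r^2$, and $(s,r)$ is a 1-window. Also $Q\to\infty$ and $\Lambda(s)=O(Q)$.

*Step 2: a lower bound for the conditional variance.* Choose $s'>s$ with $Y(s')=c_1Y(s)/2$. By (3) and $D\le\varepsilon Y$,
$$D(s)-D(s')\ge c_1\varepsilon(s)Y(s)/2 .$$
Put $\pi_j=p_{\kappa_j}(X_j)$ and $q_j=\pi_j(1-\pi_j)$. Apply Lemma 3.5 in the window $(s,r)$ to the marks $q_j\mathbf 1\{X_j\le s'\}$, which have size $\varepsilon(s)$. We have
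$$\mathsf EV^N=\frac{\pi^2}r\sum_{j,m}|a_j|w_j^m\int_s^{s'}p_m(1-p_m)h_m\;\mathsf E\Phi_N\big(S^{(j)}(t)/r\big)\,dt .$$

For $t\in[s,s']$, the variable $S^{(j)}(t)/r$ has bounded mean. By Lemma 3.2, its variance lies between two positive constants. Its independent summands are bounded by $A/r$, so the normal approximation holds uniformly in $j$ and $t$. Since $\int_{-1}^1\Phi_N\ge\int_{-1}^1\Phi_1$, the expectation under the integral is eventually at least a positive constant independent of $N$.

Using Lemma 3.2 again, we get $\liminf\mathsf EV^N/Q^2\ge c$, with $c$ independent of $N$. By Lemma 3.5, $\mathsf EV\ge cQ^2$ and $\mathsf EV^2\le CQ^4$. The Paley–Zygmund inequality now gives $c_3>0$ such that
$$\mathsf P(V\ge c_3Q^2)\ge c_3,\qquad V=\sum_{s<X_j\le s'}q_j\ell_j^2 .\tag{21}$$
The same normal approximation shows that $r/|S(s')|=O_P(1)$. In particular, $\mathsf P(s'<X^*)\to1$.

*Step 3: the remaining terms.* Fix $K\ge\max(4A,2)$ with $C_*K^{-1/2}\le c_3/4$. Choose $t_0<s$ with $nY_k(t_0)=Kr$. Since $R\le r$ on $[0,s]$, the pair $(t_0,r)$ is a $K$-window and Lemma 3.1 applies.

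If $t$ is large, $t'>t$ and $Y(t')\ge(1-c_1/2)Y(t)$, then
$$c_1\varepsilon(t)Y(t)\le D(t)\le\tfrac12c_1\varepsilon(t)Y(t)+\varepsilon(t')Y(t).$$
So $\varepsilon(t')\ge c_1\varepsilon(t)/2$. Since $Y(t_0)\le2KY(s)$, a bounded number of such steps gives $\varepsilon(t_0)\le C\varepsilon(s)$.

Take $p\in\{0,1\}$ as in part (a). Both $\delta_j-p$ and $\pi_j-p$ are marks of size $\varepsilon(t_0)$. At $t=s'$ the sum in (13) equals
$$\sum_{t_0<X_j\le s}(\delta_j-p)\ell_j+\sum_{s<X_j\le s'}(\pi_j-p)\ell_j-\Sigma,\qquad\text{where }\Sigma=\sum_{s<X_j\le s'}(\pi_j-\delta_j)\ell_j .$$
The first two sums are $O_P(Q)$ by Lemma 3.4.

Let $\mathcal A$ be generated by all $\kappa_j$, $X_j$ and $\delta_j\mathbf 1\{X_j\le s\}$. Combine (13), (21) and Lemmas 3.1 and 3.5. For a large constant $C'$, we obtain events in $\mathcal A$ of probability at least $c_3/2$ on which
$$\ln|\Pi(s')|\ge\Sigma-C'Q,\qquad V\ge c_3Q^2,\qquad\sum_{s<X_j\le s'}q_j\ell_j^4\le Q^3 .$$

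*Step 4: conclusion.* Given $\mathcal A$, the $\delta_j$ with $X_j>s$ are independent Bernoulli variables with means $\pi_j$. So $\Sigma$ is a sum of independent centered terms with total variance $V$. On the events of Step 3, its Lyapunov ratio of order four is at most $c_3^{-2}Q^{-1}\to0$. Therefore, along our subsequence,
$$\liminf\mathsf P\big(|\Pi(s')|\ge e^Q\big)\ge\frac{c_3}2\,\mathsf P\Big(\mathcal N\ge\frac{C'+1}{\sqrt{c_3}}\Big)>0 .$$
Since $\Delta_n\ge|\Pi(s')|-1$ and $Q\to\infty$, the theorem is proved. ∎

## 5. Proof of Theorem 2.2

Write $r=r_n$. By (R1), $R\to\infty$, so $r\to\infty$. We have $nY_k(t_n)=r$ and $nY(t_n)=r^2$. By Lemma 3.2, $\sigma$ and $\alpha$ are positive.

Fix $K\ge\max(4A,2)$ and choose $t_0<t_n$ with $nY_k(t_0)=Kr$. By (R3), $(t_0,r)$ is a $K$-window, Lemma 3.1 applies, and
$$Y(t_0)/Y(t_n)\to u_K:=K^{1/\gamma}.$$
Also $0\le\Lambda(t_n)-\Lambda(t_0)\le\ln K$, so $\Lambda(t_0)/\sqrt r\to\lambda$.

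*Step 1: the conditional variance.* Apply Lemma 3.5 to the marks $q_j$, with $\rho=1$. Define $t(u)$ by $Y(t(u))=uY(t_n)$.

The process $[S(t(u))-y(t(u))]/r$ converges weakly to $\sigma W(u)$ on $[0,K]$. Indeed, its covariance tends to $\sigma^2\min(u,u')$ by (R1) and (R2), and its independent summands are $O(1/r)$. The expected product of its squared increments over $[u_1,u_2]$ and $[u_2,u_3]$ is at most $C(u_3-u_1)^2$, which gives tightness [12, Theorem 13.5].

By (R3) and monotonicity, $y(t(u))/r\to u^\gamma$ uniformly on $[0,u']$ for each $u'<u_K$. By (R1), (R2) and Chebyshev's inequality,
$$r^{-2}\sum_{X_j>t(u)}q_j|a_j|\to\alpha p(1-p)u\quad\text{in probability.}$$
The kernel $\Phi_N$ is bounded and Lipschitz. In particular, the observations in $(t_0,t(u')]$ contribute at most $C_N(u_K-u')+o(1)$ to $\mathsf EV^N/r$. Hence
$$\frac{V^N}r\Rightarrow\pi^2\alpha p(1-p)\int_0^{u_K}\Phi_N\big(\sigma W(u)+u^\gamma\big)\,du .$$

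By the Cameron–Martin theorem, the law of $\sigma W(u)+u^\gamma$ on $[0,u_K)$ is equivalent to that of $\sigma W$. Its occupation density is therefore almost surely continuous and compactly supported, with a positive value $L_K$ at zero. The last integral tends to $L_K$ as $N\to\infty$. Lemma 3.5 yields
$$V/r\Rightarrow\pi^2\alpha p(1-p)L_K.\tag{22}$$

*Step 2: the supremum of the product.* Use (13) with the constant $p$ of (R1). The marks $\pi_j-p$ have size $o(1)$, so their partial sums are uniformly $o_P(\sqrt r)$ by Lemma 3.4. By Lemma 3.3, $\ln|S(t)/S(t_0)|=O_P(\ln r)$ uniformly on $[t_0,X^*)$. For the largest observation, $\ell_j=\ell(0,a_j)=O(\ln r)$. Thus, on $E_n$,
$$\frac1{\sqrt r}\sup_{t\ge t_0}\ln|\Pi(t)|=-\lambda+\frac{\Sigma^*}{\sqrt r}+o_P(1),\qquad\Sigma^*=\max_{t\ge t_0}\sum_{t_0<X_j\le t}(\pi_j-\delta_j)\ell_j .\tag{23}$$

Given all $(\kappa_j,X_j)$, the terms in $\Sigma^*$ are independent and centered, with total variance $V$. Their Lyapunov ratio is at most $V^{-2}\sum q_j\ell_j^4=o_P(1)$. By the invariance principle for triangular arrays [13], the conditional law of $\Sigma^*/\sqrt V$ converges in probability to the law of $\max_{[0,1]}W$, which is that of $|\mathcal N|$. Together with (22), this gives
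$$\Sigma^*/\sqrt r\Rightarrow\Xi_K:=\pi\sqrt{\alpha p(1-p)L_K}\;|\mathcal N| .$$

*Step 3: conclusion.* By Lemma 3.1, $\Delta_n=\sup_{t\ge t_0}|\Pi(t)|+o_P(1)$ on $E_n$. The law of $\Xi_K$ has no atoms. So (23) proves both convergence statements with $\Xi_K$ in place of $\Xi$, up to an error of $C_*K^{-1/2}$ in the limiting probabilities. As $K\to\infty$, $L_K$ increases to $L$, which is positive and finite. This proves the statements themselves.

Let $\gamma=1$. By the strong Markov property, $L$ is exponential. Its mean is
$$\int_0^\infty(2\pi\sigma^2u)^{-1/2}e^{-u/(2\sigma^2)}du=1 .$$
Then $\sqrt{2L}\,\mathcal N$ has characteristic function $1/(1+z^2)$, so its modulus is standard exponential. This gives (4). ∎

## 6. Examples

Let $M=2$, $w_j^1=j/n$ and $w_j^2=1-j/n$, and let both censors be exponential with rate $\nu$. For either $k$, the minimax weights form an arithmetic progression with $a_j=6w_j^k-2+o(1)$ uniformly in $j$. So (A), (B) and (R2) hold, with
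$$\sigma^2=\int_0^1(1-w)(6w-2)^2dw=1,\qquad\alpha=\int_0^1(1-w)|6w-2|\,dw=\frac{16}{27}.$$

**Gamma components.** Let $F_m$ be gamma with shape $\theta_m$ and scale 1, and let $k=1$. Then $p_m(t)\to1/(1+\nu)$ and $\Lambda(t)\sim t$. If $\theta_2\le\theta_1$, then $R$ is bounded. Otherwise $R$ is increasing, (R1) holds, (R3) holds with $\gamma=1$, and
$$R(t)\sim t^{\theta_2-\theta_1}\,\Gamma(\theta_1)/\Gamma(\theta_2).$$
The two theorems give the following limits for every $x>0$.

| Shapes | $\lim_n\mathsf P(\Delta_n>x)$ |
|---|---|
| $\theta_2<\theta_1+2$ | $0$ |
| $\theta_2=\theta_1+2$ | $\exp\Big(-\dfrac{1+\nu}{\pi}\sqrt{\dfrac{27\,\theta_1(\theta_1+1)}{8\nu}}\Big)$ |
| $\theta_2>\theta_1+2$ | $1$ |

For $\theta_1=1$, $\theta_2=3$ and $\nu=1$, the limit is $e^{-3\sqrt3/\pi}\approx0.19$.

**Exponential components.** Let the lifetimes have rates $\nu_1>\nu_2$, and let $k=1$. Then $\lambda=0$ and $\gamma=(\nu_1+\nu)/(\nu_2+\nu)$. Theorem 2.2 gives
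$$n^{-(\gamma-1)/(4\gamma-2)}\ln\Delta_n\Rightarrow\Xi .$$
So the error tends to infinity however close the two rates are and however light the censoring is.

**The model of [1, Section 5].** Here $F_1$ is a $\chi^2$ distribution, $F_2$ is the law of $|\mathcal N|$, and $\nu=0.1$. For $k=1$, $R$ is bounded, so $\Delta_n\to0$ in probability.

For $k=2$, Theorem 2.2 applies with $p=5/6$, $\gamma=\infty$ and $\lambda=0$. We have $t_n\sim\sqrt{\ln n}$ and $r_n=\sqrt{nY(t_n)}=n^{1/2-o(1)}$. Hence
$$\frac{\ln\ln\Delta_n}{\ln n}\to\frac14\quad\text{in probability.}$$
The table in [1] shows decreasing median errors for $n\le2000$, without specifying the range of the supremum. Over the half-line, the median error for the second component tends to infinity.

## 7. Concluding remarks

Under (A), (B) and (3), condition (2) is necessary and sufficient for uniform consistency in probability on the half-line. Informally, $\ln|\Pi|$ has fallen to about $-\Lambda$ when the weighted risk set first approaches zero, and it then fluctuates on the scale $\sqrt{\varepsilon R}$. Condition (2) compares these two quantities.

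The explosion can be avoided by the running maximum correction used for weighted empirical distribution functions in [14]. The function $\min(1,\max_{s\le t}\hat F_{k,n}(s))$ is monotone and bounded by 1, so (1) makes it uniformly consistent on the half-line. Without censoring this correction is not needed for consistency. With censoring, the uncorrected estimator can fail even for two exponential components.

We have not treated estimated components whose observations have bounded support. Designs with finitely many distinct concentration vectors violate (B) and are not covered either.

## Bibliography

1. R. E. Maĭboroda and V. G. Khizanov, *A modified Kaplan–Meier estimator for a model of mixtures with varying concentrations*, Theory Probab. Math. Statist. **92** (2016), 109–116.
2. R. E. Maĭboroda, *Asymptotic normality of Kaplan–Meier estimators for mixtures with varying concentrations*, Theory Probab. Math. Statist. **96** (2018), 133–144.
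3. J.-G. Wang, *A note on the uniform consistency of the Kaplan–Meier estimator*, Ann. Statist. **15** (1987), 1313–1316.
4. W. Stute and J.-L. Wang, *The strong law under random censorship*, Ann. Statist. **21** (1993), 1591–1607.
5. A. Yu. Ryzhov, *Estimates of distributions of components in a mixture from censoring data*, Theory Probab. Math. Statist. **69** (2004), 167–174.
6. Y. Wang, T. P. Garcia, and Y. Ma, *Nonparametric estimation for censored mixture data with application to the Cooperative Huntington's Observational Research Trial*, J. Amer. Statist. Assoc. **107** (2012), 1324–1338.
7. R. L. Dobrushin, *Two limit theorems for the simplest random walk on a line*, Uspekhi Mat. Nauk **10** (1955), no. 3, 139–146.
8. A. N. Borodin and I. A. Ibragimov, *Limit theorems for functionals of random walks*, Proc. Steklov Inst. Math. **195** (1995).
9. P. Jeganathan, *Convergence of functionals of sums of r.v.s to local times of fractional stable motions*, Ann. Probab. **32** (2004), 1771–1795.
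10. K. Chen and Z. Ying, *A note on uniform consistency of the product-limit estimator with staggered entry*, Statist. Probab. Lett. **42** (1999), 275–281.
11. V. V. Petrov, *Limit Theorems of Probability Theory*, Clarendon Press, Oxford, 1995.
12. P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, New York, 1999.
13. Yu. V. Prokhorov, *Convergence of random processes and limit theorems in probability theory*, Theory Probab. Appl. **1** (1956), 157–214.
14. R. Maĭboroda and O. Kubaĭchuk, *Asymptotic normality of improved weighted empirical distribution functions*, Theory Probab. Math. Statist. **69** (2004), 95–102.
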